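# EXACT RATES OF ONLINE QUANTILE REGRESSION WITH ARBITRARILY VARYING LEVELS

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine the exact worst-case power index of the kernel-based online quantile regression algorithm for every sequence of quantile levels. The levels need not converge, and the output needs no moments. The best index is 5/2 times the best one in the theorem of Wang and Yin, and it is minimax optimal. For levels of power type, a slight smoothing of the update also removes all logarithmic factors.

**Keywords:** quantile regression; pinball loss; reproducing kernel Hilbert space; online algorithm; minimax rate

**2020 MR Subject Classification:** 62G08; 62L20; 68Q32

## 1 Introduction

This paper studies how the quantile levels used by an online kernel algorithm determine its learning rate. Let $z_t=(x_t,y_t)$ be independent samples from a probability measure $\rho$ on $X\times\mathbb R$, with marginal $\rho_X$ and conditional distributions $\rho_x$. Fix $0<\tau<1$. The target $f_{\rho,\tau}(x)$ is the $\tau$-quantile of $\rho_x$. It minimizes the risk of the pinball loss $\phi_\tau(u)=\max(u,0)-\tau u$. Let $K$ be a Mercer kernel with $K(x,x)\le\kappa^2$, let $\mathcal H_K$ be its reproducing kernel Hilbert space, and put $K_x=K(x,\cdot)$.

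Steinwart and Christmann [1] related the pinball risk to the distance from $f_{\rho,\tau}$. Hu, Xiang and Zhou [2] studied online quantile regression with a varying insensitive parameter. Wang and Yin [3] let the level itself vary, which gives the following scheme.

**Definition 1** Given deterministic levels $\tau_t\in[0,1]$, put $f_1=0$ and
$$f_{t+1}=(1-\lambda_t\eta_t)f_t-\eta_t(\theta_t-\tau_t)K_{x_t},\qquad \theta_t=\mathbf 1\{y_t<f_t(x_t)\}.\tag{1.1}$$

For a fixed Lipschitz loss and approximation error $O(\lambda^\gamma)$, Lin and Zhou [4] obtained the excess risk $O(T^{-\gamma/(1+\gamma)}\log T)$ for the unregularized last iterate. For general convex problems, averaging or knowledge of $T$ removes such logarithms, but plain subgradient steps with a schedule independent of $T$ cannot avoid them [5, 6]. Faster rates for online quantile regression are known in linear and additive models [7, 8]. All these results concern a fixed loss. Conditions on the partial sums of a perturbation are classical in the convergence theory of stochastic approximation [9].

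Our purpose is to find a condition on the partial sums of $\tau_t-\tau$ that is both necessary and sufficient for a given power index. We also weaken the assumption on the output. Put $\tau_*=\frac12\min(\tau,1-\tau)$.

**Tail Hypothesis** There is $B>0$ such that $\rho_x(|y|>B)\le\tau_*$ for all $x\in X$.

By Markov's inequality this follows from the moment hypothesis of [3], and it also allows Cauchy noise. It implies $|f_{\rho,\tau}|\le B$.

## 2 Main Results and Error Analysis

Write $q=f_{\rho,\tau}$ and $\|\cdot\|_r=\|\cdot\|_{L^r_{\rho_X}}$. Let $\pi f$ be the truncation of $f$ to $[-B,B]$. The excess generalization error
$$\mathcal R(f)=\int\{\phi_\tau(f(x)-y)-\phi_\tau(q(x)-y)\}\,d\rho$$
is finite for every bounded $f$.

**Definition 2** Let $0<\varphi\le\infty$ and $\xi>1$. The measure $\rho$ has a $\tau$-quantile of $\varphi$-average type $\xi$ if there are positive functions $b_\tau$ and $\omega_\tau\le 2B$ with the following properties. First, $\|(b_\tau\omega_\tau^{\xi-1})^{-1}\|_\varphi\le C_\varphi$. Second, for $0<\omega\le\omega_\tau(x)$, both $(q(x)-\omega,q(x))$ and $(q(x),q(x)+\omega)$ have $\rho_x$-measure at least $b_\tau(x)\omega^{\xi-1}$.

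The boundedness of $\omega_\tau$ is part of the original definition in [1]. Put
$$r=\frac{\varphi\xi}{\varphi+1},\qquad p=\min(r,1).$$
The comparison theorem of [1] concerns truncated functions, and it fails for $f=q+c$ with $c$ large. We use the following version.

**Lemma 1** Under the tail hypothesis and Definition 2,
$$\|\pi f-q\|_r\le C\,\mathcal R(f)^{1/\xi},\qquad \|f-\pi f\|_1\le\mathcal R(f)/\tau_*.$$

**Proof** We have $\mathcal R(f)=\int_X\int_{q(x)}^{f(x)}(\rho_x(y\le s)-\tau)\,ds\,d\rho_X$, and the integrand has the sign of $s-q(x)$. Its modulus is at least $b_\tau\omega_\tau^{\xi-1}(|s-q(x)|/2B)^{\xi-1}$ for $|s|\le B$, and at least $\tau_*$ for $|s|>B$. Hence
$$\mathcal R(f)\ge\frac{1}{\xi(2B)^{\xi-1}}\int b_\tau\omega_\tau^{\xi-1}|\pi f-q|^\xi d\rho_X+\tau_*\|f-\pi f\|_1 .$$
Hölder's inequality finishes the proof. ∎

As in [3], we assume that for some $0<\gamma\le1$,
$$D(\lambda)=\inf_{f\in\mathcal H_K}\Big\{\mathcal R(f)+\frac\lambda2\|f\|_K^2\Big\}\le D_0\lambda^\gamma,\qquad\lambda>0.\tag{2.1}$$
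We take $\eta_t=\eta_1t^{-\alpha}$ and $\lambda_t=\lambda_1t^{-\beta}$ with positive parameters, where
$$\alpha+\beta<1,\qquad\text{or}\qquad\alpha+\beta=1\ \text{ and }\ \eta_1\lambda_1\ge8.\tag{2.2}$$
This includes every choice allowed in [3]. Put $\Lambda_0=\min(\alpha,\beta\gamma)/\xi$.

Fix constants $\kappa,B\ge2$, $D_0\ge1$ and $C_\varphi\ge2^{2+1/\varphi}/\tau_*$. Let $\mathcal P$ be the class of all $(X,K,\rho)$ that satisfy the above assumptions with these constants, and put
$$\operatorname{err}_T=\sup_{\mathcal P}\mathbb E\|\pi f_T-q\|_r .$$

Let $d_t=\tau_t-\tau$ and $J_T=[T/2,T]$. All time intervals are intervals of integers. For an interval $I\subset J_T$ define
$$S_I=\eta_T\Big|\sum_{t\in I}d_t\Big|,\qquad V_I=\max\sum_iS_{I_i}^2,$$
where the maximum is over all partitions of $I$ into intervals $I_i$.

**Definition 3** For $\Lambda>0$ put $W=T^{-\Lambda}$ and $R_I=(\eta_T|I|W^\xi)^{1/2}$. The levels are *$\Lambda$-admissible* if there is $C_0$ such that, for all $T$ and all intervals $I\subset J_T$,
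$$V_I\le C_0W^2\qquad\text{if }R_I\le W,\tag{2.3}$$
$$S_I\,W^p\min(R_I,1)^{1-p}\le C_0R_I^2\qquad\text{if }R_I>W.\tag{2.4}$$

Condition (2.3) limits fast oscillation, and (2.4) limits slow drift.

**Theorem 1** Let $\{f_t\}$ be given by (1.1) and (2.2), with arbitrary levels.

(i) If $0<\Lambda\le\Lambda_0$ and the levels are $\Lambda$-admissible, then
$$\operatorname{err}_T\le CT^{-\Lambda}(\log T)^{c_\xi},\qquad T\ge2,$$
where $c_\xi$ depends only on $\xi$. The truncation $\pi$ can be omitted if $(r-1)(\beta-\xi\Lambda)\le2\xi\Lambda/(\varphi+1)$, in particular if $r\le1$.

(ii) If $\operatorname{err}_T=O(T^{-\Lambda'})$, then $\Lambda'\le\Lambda_0$ and the levels are $\Lambda$-admissible for every $0<\Lambda<\Lambda'$.

Thus the exact power index $\liminf_T(-\log\operatorname{err}_T/\log T)$ equals
$$\Lambda^*=\sup\{\Lambda\in(0,\Lambda_0]:\text{the levels are }\Lambda\text{-admissible}\},\qquad\sup\emptyset=0.$$

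**Corollary 1** (a) If $d_t=O(t^{-\nu})$, then
$$\Lambda^*\ge\Lambda_\nu:=\min\Big\{\frac\alpha\xi,\ \frac{\beta\gamma}\xi,\ \frac{\nu}{\xi-p}\Big\}.$$
Equality holds when $d_t=c_0t^{-\nu}$ with $c_0\neq0$.

(b) If $|\sum_{t\in I}d_t|\le C\sqrt{|I|\log T}$ for all $T\ge2$ and $I\subset J_T$, then $\Lambda^*=\Lambda_0$.

**Proof** (a) For $\Lambda\le\Lambda_\nu$ we have $S_I\le\sqrt{V_I}\le\eta_T\sum_I|d_t|\le CR_I^2W^{-p}$. This gives (2.3) and (2.4). Conversely, $R_{J_T}$ is bounded below when $\Lambda\le\Lambda_0$. So for $d_t=c_0t^{-\nu}$, condition (2.4) with $I=J_T$ forces $T^{-\nu}\le CW^{\xi-p}$.

(b) For $\Lambda<\Lambda_0$ we have $S_I^2\le V_I\le CR_I^2$, which gives both conditions. ∎

Part (b) covers periodic levels with mean $\tau$. By Hoeffding's inequality and the Borel–Cantelli lemma, it also covers almost every realization of independent levels with mean $\tau$. So convergence of the levels is not needed.

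The index stated in [3, Theorem 1] is
$$\min\Big\{\frac{\beta\gamma}\xi,\ \frac{\alpha-\beta}{2\xi},\ \frac{2+\beta\gamma-3\beta-2\alpha}{2\xi}\Big\}.$$
It never exceeds $\Lambda_0$, and its maximum over $\alpha,\beta$ is $\frac25\cdot\frac{\gamma}{(1+\gamma)\xi}$. The choice
$$\alpha=\frac\gamma{1+\gamma},\qquad\beta=\frac1{1+\gamma},\qquad\eta_1\lambda_1\ge8\tag{2.5}$$
gives $\Lambda_0=\frac{\gamma}{(1+\gamma)\xi}$. The theorem in [3] assumes only $\tau_t\to\tau$, and a further condition is necessary: if $d_t=c_0/\log(t+1)$ with $c_0\ne0$, then (2.4) fails and $\Lambda^*=0$.

The next two results give the optimal rate without logarithms.

**Theorem 2** Let $d_t=c_0t^{-\nu}$ with $\nu>0$, where $c_0=0$ is allowed. In (1.1) replace $\theta_t$ by
$$\theta_t=H\big((f_t(x_t)-y_t)/h_t\big),\qquad H(u)=\min\{1,\max(u,0)\},\quad h_t=4\kappa^2\eta_t.\tag{2.6}$$
Then, under (2.2), for all $T$ and uniformly on $\mathcal P$,
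$$\mathbb E\mathcal R(f_T)\le CT^{-\xi\Lambda_\nu},\qquad\mathbb E\|\pi f_T-q\|_r\le CT^{-\Lambda_\nu}.$$

**Theorem 3** Every estimator $\hat f$ based on $T$ samples satisfies
$$\sup_{\mathcal P}\mathbb E\|\hat f-q\|_r\ge c\,T^{-\gamma/((1+\gamma)\xi)}.$$

With (2.5) and $\nu\ge\gamma(\xi-p)/((1+\gamma)\xi)$, the last iterate in Theorem 2 is therefore minimax optimal up to a constant at every time. The lower bounds are worst-case statements over $\mathcal P$, in which the kernel is also free. We do not know whether the logarithms can be removed for the unsmoothed update.

## 3 Proof of Main Theorems

The letters $C,c$ denote positive constants that are independent of time and of the member of $\mathcal P$. They may change from line to line. Put $L=\log T$ and
$$m(f)=\int(f-q)\,d\rho_X,\qquad m_t=\mathbb E\,m(f_t),$$
$$E_t(g)=\mathbb E\Big[\mathcal R(g)+\frac{\lambda_t}2\|g\|_K^2\Big],\qquad E_t=E_t(f_t).$$
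By (2.1) we can fix $g_T\in\mathcal H_K$ with $E_T(g_T)\le CT^{-\beta\gamma}$. By (2.2), $t\lambda_t\eta_t\ge8$ for large $t$. For $I\subset J_T$ with left end $s$, summation by parts gives
$$\Big|\sum_{t\in I}\eta_td_t\Big|\le2\max_{I'\subset I}S_{I'}\le2\sqrt{V_I},\qquad S_I\le2\max_{t\in I}\Big|\sum_{j=s}^t\eta_jd_j\Big|.\tag{3.1}$$

**Lemma 2** For both choices of $\theta_t$ we have $\lambda_t\|f_t\|_K\le C\sup_x\sqrt{K(x,x)}$. If $g$ is a bounded $\mathcal H_K$-valued function of $z_1,\dots,z_{t-1}$, then
$$\mathbb E\|f_{t+1}-g\|_K^2\le(1-\lambda_t\eta_t)\mathbb E\|f_t-g\|_K^2-2\eta_t\{E_t-E_t(g)\}+2\eta_td_t\{m_t-\mathbb Em(g)\}+C\eta_t^2.\tag{3.2}$$

**Proof** Once $\lambda_t\eta_t\le1$, we have
$$\lambda_{t+1}\|f_{t+1}\|_K\le(1-\lambda_t\eta_t)\lambda_t\|f_t\|_K+\lambda_t\eta_t\|K_{x_t}\|_K.$$
The finitely many earlier steps affect only the constant. This proves the first claim.

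Now expand the square on the left of (3.2). The quadratic term is $O(\eta_t^2)$. For the regularization term use
$$2\langle f_t,f_t-g\rangle_K=\|f_t-g\|_K^2+\|f_t\|_K^2-\|g\|_K^2.$$
In (1.1), $\theta_t-\tau$ is a subgradient of $\phi_\tau$ at $f_t(x_t)-y_t$. In (2.6), it is the derivative at that point of the convex function
$$\psi_t(u)=\int_0^uH(s/h_t)\,ds-\tau u,$$
which satisfies $0\le\phi_\tau-\psi_t\le h_t/2$. In both cases, convexity and the independence of $z_t$ give (3.2). ∎

For the upper bound, fix $0<\Lambda\le\Lambda_0$ and put $\epsilon=W^\xi$. Then $\eta_t+E_t(g_T)\le C\epsilon$ on $J_T$. For $I=[s,t]\subset J_T$ define
$$N_I=\mathbb E\|f_{t+1}-f_s\|_K^2,\qquad\Sigma_I=\sum_{j\in I}\eta_jd_j(m_j-m_s),\qquad U_I=\eta_T\sum_{j\in I}E_j+R_I^2+V_I.$$
Both $U$ and $V$ are superadditive. Summing (3.2) with $g=f_s$, and using $E_j(f_s)\le E_s$, gives
$$N_I+2\sum_{j\in I}\eta_j(E_j-E_s)\le2\Sigma_I+CR_I^2.\tag{3.3}$$

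**Lemma 3** For arbitrary levels, $N_I\le CL^4U_I$ and $|\Sigma_I|\le CL^3\sqrt{U_IV_I}$.

**Proof** Let $Q^2=\max_{I\subset J_T}N_I/U_I$. We use Young's argument for Stieltjes sums [10]. To a partition of $I$ into consecutive intervals $I_1,\dots,I_n$ with left ends $s_i$, attach the sum
$$\sum_i(m_{s_i}-m_s)\sum_{j\in I_i}\eta_jd_j .$$
It equals $\Sigma_I$ for the finest partition and $0$ for the trivial one.

By (3.1), merging $I_i$ with $I_{i+1}$ changes this sum by at most $2\kappa Q\sqrt{U_{I_i}V_{I_{i+1}}}$. By the Cauchy–Schwarz inequality and superadditivity, this is at most $2\kappa Q\sqrt{U_IV_I}/(n-1)$ for some $i$. Repeated merging gives
$$|\Sigma_I|\le CLQ\sqrt{U_IV_I}\le CLQU_I.\tag{3.4}$$

It remains to bound $Q$. For $I=[s,t]$ let $n=\lfloor\log_2|I|\rfloor$, $s_0=s$ and $s_{n+1}=t+1$. For $1\le i\le n$, let $s_i$ minimize $E_j$ on $[s+2^{i-1},s+2^i)$. Then $\sum_{i=0}^n(s_{i+1}-s_i)E_{s_i}\le4\sum_{j\in I}E_j$. Applying (3.3) and (3.4) on each $[s_i,s_{i+1})$, we get
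$$N_I\le(n+1)\sum_iN_{[s_i,s_{i+1})}\le CL(1+LQ)U_I.$$
Hence $Q^2\le CL(1+LQ)$, so $Q\le CL^2$. ∎

**Proof of Theorem 1 (i)** Let $k_T=\lfloor W^2/(\eta_T\epsilon)\rfloor$. It has order $T^{\alpha+(\xi-2)\Lambda}$, and this exponent lies in $(0,1)$. Choose $n_0$ such that $1\le k_n\le n/6$ for $n\ge n_0$, and put
$$\bar E_n=\frac1{k_n}\sum_{n-k_n<t\le n}E_t,\qquad M=M_T=\max\Big\{1,\max_{n_0\le n\le T}n^{\xi\Lambda}\bar E_n\Big\}.$$
We show that $M$ is at most a power of $L$. Let $T$ be large. Call $I\subset J_T$ *short* if $|I|\le k_T$, which means $R_I\le W$, and *long* otherwise.

*Step 1: short intervals.* A short interval $I$ is covered by boundedly many blocks $(n-k_n,n]$ with $n\in J_T$. Hence $\sum_IE_t\le C_1Mk_T\epsilon$ for a constant $C_1$. With (2.3) this gives $U_I\le CMW^2$, and Lemma 3 yields
$$N_I\le CL^4MW^2,\qquad|\Sigma_I|\le CL^3\sqrt M\,W^2.\tag{3.5}$$
Call $t\in J_T$ *good* if $E_t\le C_1M\epsilon$. Every time in $J_T$ is at distance less than $k_T$ from a good time.

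*Step 2: long intervals.* Let $Q_1\ge1$ be the least number such that
$$\mathbb E\|f_t-f_s\|_K^2\le Q_1^2\max\{W^2,\eta_T|t-s|\epsilon\}\quad\text{for all good }s,t.$$
Put
$$G=L^3\sqrt M+Q_1+M^{1/\xi}+MW^{\xi-1},\qquad\Phi(R)=W^p\min(R,1)^{1-p}.$$
Let $I$ be long, so that $\Phi(R_I)\ge W$. Let $s,t$ be good times with $|t-s|\le3|I|$. Apply $\|h\|_1\le\|h\|_\infty^{1-p}\|h\|_r^p$ to $h=\pi f_t-\pi f_s$. Lemma 1 and Hölder's inequality give
$$|m_t-m_s|\le C\{Q_1\min(R_I,1)\}^{1-p}(M^{1/\xi}W)^p+CM\epsilon\le CG\,\Phi(R_I).$$
By (3.5), replacing a time by a nearest good time changes $m_t$ by at most $CL^2\sqrt MW$. Therefore
$$|m_t-m_s|\le CG\,\Phi(R_I)\quad\text{for all }s,t\in I.\tag{3.6}$$
The function $R^2/\Phi(R)$ is increasing and equals $W$ at $R=W$. So (2.3), (2.4) and (3.1) give
$$\Big|\sum_{t\in I'}\eta_td_t\Big|\le CR_I^2/\Phi(R_I)\quad\text{for all intervals }I'\subset I.\tag{3.7}$$

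Split $I$ into nearly equal halves $I_1,I_2$ with left ends $s_1<s_2$. Then
$$\Sigma_I=\Sigma_{I_1}+\Sigma_{I_2}+(m_{s_2}-m_{s_1})\sum_{t\in I_2}\eta_td_t .$$
By (3.6) and (3.7), the last term has modulus at most $CGR_I^2$. Continue to split the long pieces until all pieces are short. This takes $O(L)$ rounds. The final pieces have at least $k_T/2$ elements each, and (3.5) applies to them. Since $R_I^2$ is additive, we obtain
$$|\Sigma_I|\le CLG\,R_I^2\quad\text{for long }I.\tag{3.8}$$

Now (3.3), (3.5) and (3.8) give $Q_1^2\le C(L^4M+LG)\le C(L^4M+LQ_1)$. Thus $Q_1\le CL^2\sqrt M$, and
$$G\le C(L^3\sqrt M+M^{1/\xi}+MW^{\xi-1}).\tag{3.9}$$

*Step 3: the bound on $M$.* Following Shamir and Zhang [11], we compare the suffix averages
$$A_s=\frac1{\eta_T(T-s+1)}\sum_{t=s}^T\eta_tE_t .$$
Since $\xi\Lambda\le1/2$, the block ending at $\lceil2T/3\rceil$ contains a time $s_0\in J_T$ with $E_{s_0}\le\sqrt{3/2}\,M\epsilon$. Let $I_0=[s_0,T]$. Then $\lambda_T\eta_T|I_0|\ge8/3$, so $R_{I_0}\ge c$ and $\Phi(R_{I_0})\ge cW^p$. Moreover,
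$$\mathbb E\|f_{s_0}-g_T\|_K^2\le(4E_{s_0}+C\epsilon)/\lambda_T,\qquad|m_{s_0}-m(g_T)|\le CGW^p,$$
where the second bound follows from Lemma 1. Sum (3.2) over $I_0$ with $g=g_T$, and use (3.7) and (3.8). This gives
$$A_{s_0}\le\tfrac34E_{s_0}+CLG\epsilon\le0.92M\epsilon+CLG\epsilon.$$

For $s_0\le s\le T-k_T$ the interval $[s,T]$ is long. Since $\eta_t$ decreases, (3.3) and (3.8) give
$$A_{s+1}-A_s=\frac{\sum_{t=s}^T(\eta_tE_t-\eta_sE_s)}{\eta_T(T-s)(T-s+1)}\le\frac{CLG\epsilon}{T-s}.$$
We have $\bar E_T\le A_{T-k_T+1}$. With (3.9) this yields
$$T^{\xi\Lambda}\bar E_T\le0.92M+C(L^5\sqrt M+L^2M^{1/\xi}+L^2W^{\xi-1}M).$$
Either $M_T=M_{T-1}$, or the left side equals $M$. In the second case $M\le CL^{\max\{10,\,2\xi/(\xi-1)\}}$, because $L^2W^{\xi-1}\to0$. For bounded $T$, Lemma 2 bounds $M_T$. So this estimate holds for all $T$.

*Step 4: the last iterate.* Choose a good time $s>T-k_T$. By (3.5), $\mathbb E\|f_T-f_s\|_\infty\le CL^2\sqrt MW$. By Lemma 1, $\mathbb E\|\pi f_s-q\|_r\le CM^{1/\xi}W$. These two bounds prove the estimate for $\operatorname{err}_T$.

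To omit $\pi$, it remains to bound $\mathbb E\|f_s-\pi f_s\|_r$. For $r\le1$ it is at most $CM\epsilon$. For $r>1$, interpolation between $L^1$ and $L^\infty$ bounds it by $CM\epsilon^{1/r}(\epsilon/\lambda_T)^{(r-1)/(2r)}$. Under the stated condition this is at most $CMW$. ∎

For the converse we need the following lemma. Here $\mathbb E_t$ is the expectation given $z_1,\dots,z_{t-1}$, and limits are taken along any sequence $T\to\infty$.

**Lemma 4** For each $T$, let $w>0$ and let $(u_t)_{s\le t\le s'}$ be a real process with $u_t$ determined by $z_1,\dots,z_{t-1}$. Let $(P_t)$ be deterministic, with $P_s=0$ and increments uniformly $o(w)$. Suppose that
$$\max_t\mathbb E\min(|u_t|,w)=o(w),\qquad\sum_t\mathbb E(u_{t+1}-u_t)^2=o(w^2),$$
$$\sum_t\mathbb E\big[\,|\mathbb E_t(u_{t+1}-u_t)-(P_{t+1}-P_t)|\,\mathbf 1\{|u_t|\le w/2\}\big]=o(w).\tag{3.10}$$
Then $\max_t|P_t|=o(w)$, and $\max_t|u_t|\le w/2$ with probability tending to one.

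**Proof** Fix $0<\delta<1/4$. By the inequalities of Markov and Doob, with probability tending to one we have $|u_t-P_t|\le\delta w/2$ up to and including the first exit of $u_t$ from $[-w/2,w/2]$.

Suppose that $|P_t|\ge\delta w$ for the first time at $t^*$. On the above event there is no exit up to $t^*$, so $|u_{t^*}|\ge\delta w/2$. Since $t^*$ is deterministic, this contradicts the first assumption. Both claims follow. ∎

**Proof of Theorem 1 (ii)** Let $y^0\in[-1,1]$ have distribution function $\tau+\chi$, where
$$\chi(s)=(1-\tau)\min(s,1)^{\xi-1}\quad(s\ge0),\qquad\chi(s)=-\tau\min(|s|,1)^{\xi-1}\quad(s<0).$$
Its quantile is $0$, and it satisfies Definition 2 with $b_\tau=2\tau_*$ and $\omega_\tau=1$. We use repeatedly the following consequence of Jensen's inequality:
$$\mathbb E\min(|u|,w)=O(T^{-c}w)\ \Longrightarrow\ \mathbb E\min(|u|,2w)^{\xi-1}=O(T^{-c\min(1,\xi-1)}w^{\xi-1}).\tag{3.11}$$

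*Step 1: $\Lambda'\le\Lambda_0$.* Suppose not, and put $w=T^{-\Lambda_0}$. Then $\operatorname{err}_t=O(T^{-c}w)$ for $t\ge T/2$. In this step $X$ is a single point, and we identify $f_t$ with its value.

First let $\beta\gamma\le\alpha$. Take $K=\sigma^2=w^2T^{\beta\gamma-\beta}$ and $y=y^0\pm w$. The functions $0$ and $q=\pm w$ show that
$$D(\lambda)\le\min\{T^{-\beta\gamma},\lambda T^{\beta-\beta\gamma}\}\le\lambda^\gamma.$$
So both problems belong to $\mathcal P$. Choose $I=[s,s')\subset J_T$ with $1\le\sum_I\lambda_t\eta_t\le2$, and put
$$u_t=f_t\mp w,\qquad P_t^\pm=\sum_{s\le j<t}\eta_j(\sigma^2d_j\mp\lambda_jw).$$
The squared increments of $u_t$ sum to $O(\sigma^4\eta_T/\lambda_T)=O(w^4)$. By (3.11), the sum in (3.10) is $o(w)+\sigma^2\lambda_T^{-1}o(w^{\xi-1})=o(w)$. Lemma 4 gives $P^\pm_{s'}=o(w)$ for both signs. This contradicts $P^-_{s'}-P^+_{s'}\ge2w$.

Next let $\alpha<\beta\gamma$, so that $\alpha<1/2$. Take $K=1$, $y=y^0$ and $u_t=f_t$. Choose $I=[s,s')\subset J_T$ with $|I|=\lceil(w/(L\eta_T))^2\rceil$, which tends to infinity. Write
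$$u_{t+1}-u_t=-\eta_t(\mathbf 1\{y_t<0\}-\tau_t)+e_t .$$
By (3.11),
$$\sum_I\mathbb E\big[|e_t|\mathbf 1\{|u_t|\le w/2\}\big]\le Cw^{2-\xi}(T^{-c}w^{\xi-1}+\lambda_Tw)=o(w/L).$$
Apply Lemma 4 with $P_t=\sum_{s\le j<t}\eta_jd_j$. It shows that all these indicators equal one with probability tending to one. Also $u_s$ and $u_{s'}$ are $o(w/L)$ in probability. Hence so is $\sum_I\eta_t(\mathbf 1\{y_t<0\}-\tau_t)$. But this sum has independent terms of size $O(\eta_T)=o(w/L)$, and its standard deviation has order $w/L$. This contradicts the central limit theorem.

From now on let $0<\Lambda<\Lambda'\le\Lambda_0$ and $\epsilon=W^\xi$. Then
$$\eta_T+\lambda_T=O(T^{-c}\epsilon),\qquad\operatorname{err}_t=O(T^{-c}W)\quad(t\ge T/2).\tag{3.12}$$
It suffices to prove (2.3) and (2.4) with $C_0=1$ for all large $T$.

*Step 2: condition (2.4).* Suppose that it fails on an interval $I$ for infinitely many $T$. Put $w=W$ if $r\ge1$, and $w=\min(R_I,1)$ if $r<1$. Let $a=(W/w)^r\le1$. The failure then reads $aw\,S_I>R_I^2$.

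When an interval is halved, one of the halves inherits this inequality. Since $R_I\ge w$ and $\eta_T\epsilon\le w^2$, we find $I'=[s,s')\subset I$ with
$$w^2/3\le R_{I'}^2\le w^2,\qquad aS_{I'}>w/3.$$

Take $X=\{0,1\}$, $K(x,x')=xx'$ and $\rho_X(\{1\})=a$. Let $\rho_0$ be the law of $y^0$, and let
$$\rho_1=a^{1/\varphi}\rho_0+(1-a^{1/\varphi})\{\tau\delta_{-1}+(1-\tau)\delta_1\}.$$
Here $q=0$ and $\|b_\tau^{-1}\|_\varphi\le2^{1/\varphi}/(2\tau_*)$, so the problem belongs to $\mathcal P$.

Put $u_t=f_t(1)$ and $P_t=a\sum_{s\le j<t}\eta_jd_j$. By (3.12), $\mathbb E\min(|u_t|,w)=O(T^{-c}w)$. The squared increments sum to $O(w^2\eta_T/\epsilon)=o(w^2)$. Since $a^{1+1/\varphi}w^\xi=\epsilon$, the sum in (3.10) is at most
$$C\frac{w^2}\epsilon\big\{\lambda_Tw+a^{1+1/\varphi}o(w^{\xi-1})\big\}=o(w).$$
Lemma 4 gives $\max|P_t|=o(w)$, whereas (3.1) gives $\max|P_t|\ge w/6$. This is a contradiction.

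*Step 3: condition (2.3).* Suppose that it fails for infinitely many $T$. We construct a problem in which small oscillations of one coordinate push a second coordinate steadily away from the target.

Take a minimal interval $I$ with $R_I\le W$ and $V_I>W^2$. Then $\sqrt{V_I}\le W+\eta_T\le2W$. In a maximizing partition, the pieces with $S_{I_i}^2\le R_{I_i}^2/2$ contribute at most $W^2/2$. The other values $S_{I_i}$ lie between $\sqrt{\eta_T\epsilon/2}$ and $2W$, so they fall into $O(L)$ dyadic classes. Hence there are $S\le2W$ and $n$ disjoint intervals $I_i\subset I$ with
$$S_{I_i}\ge S,\qquad R_{I_i}^2\le8S^2,\qquad nS^2\ge cW^2/L.\tag{3.13}$$
In particular $\eta_T=o(S)$.

Put $\vartheta=S/(100W)$. Let $\rho_X$ be uniform on the four points
$$(1,-\vartheta),\quad(1,\vartheta),\quad(0,1),\quad(0,-1),$$
and let $K$ be the inner product of $\mathbb R^2$. At the first point, let $y$ be $y^0$ with its positive values multiplied by $\eta_T$. At the second, let $y$ be $y^0$ with its negative values multiplied by $\eta_T$. At the other two points let $y=y^0$. This problem belongs to $\mathcal P$, and $q=0$.

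Identify $f_t$ with $(u_t,v_t)\in\mathbb R^2$. Let $\tau+F_1$ and $\tau+F_2$ be the values of the first two conditional distribution functions at $u_t-\vartheta v_t$ and $u_t+\vartheta v_t$, respectively. Then
$$\begin{aligned}\mathbb E_t(u_{t+1}-u_t)&=\tfrac12\eta_td_t-\tfrac14\eta_t(F_1+F_2)-\lambda_t\eta_tu_t,\\ \mathbb E_t(v_{t+1}-v_t)&=\tfrac14\eta_t\{\vartheta(F_1-F_2)-\chi(v_t)+\chi(-v_t)\}-\lambda_t\eta_tv_t.\end{aligned}\tag{3.14}$$
Let $\mathcal G_t=\{|u_t|\le1/2,\ |v_t|\le W\}$ and $Z_t=(|F_1|+|F_2|)\mathbf 1_{\mathcal G_t}$. Whenever $|v_t|\le2W$, we have
$$F_1-F_2\ge cZ_t-C(|v_t|+\eta_T)^{\xi-1}.\tag{3.15}$$
To check this, consider three cases.

- If $u_t-\vartheta v_t\ge\eta_T$, then $F_1=1-\tau\ge F_2$, and $F_2\le\chi(3/4)$ on $\mathcal G_t$.
- If $u_t+\vartheta v_t\le-\eta_T$, then $F_2=-\tau\le F_1$, and $F_1\ge\chi(-3/4)$ on $\mathcal G_t$.
- Otherwise $|u_t\pm\vartheta v_t|\le2|v_t|+\eta_T$. The negative part of $F_1$ and the positive part of $F_2$ are then at most $(2|v_t|+\eta_T)^{\xi-1}$.

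The first two cases also show that
$$Z_t\ge2\tau_*\quad\text{on }\mathcal G_t\cap\{|u_t|\ge S/50\}.\tag{3.16}$$

Let $\Psi$ be a nondecreasing $C^2$ function with $\Psi(s)=s$ on $[-1,1]$ and $\Psi'=0$ outside $[-2,2]$. Taylor's formula, together with (3.11), (3.12), (3.14) and (3.15), gives
$$W\,\mathbb E\{\Psi(v_{t+1}/W)-\Psi(v_t/W)\}\ge c\vartheta\eta_t\mathbb EZ_t-C\eta_t\{T^{-c}W^{\xi-1}+\lambda_TW+\eta_T/W\}.$$
The last bracket is $O(T^{-c}W^{\xi-1})$. Also $\sum_I\eta_t\le2W^{2-\xi}$ and $\mathbb E|\Psi(v_t/W)|=O(T^{-c})$. Summing over $I$ gives $\vartheta\sum_I\eta_t\mathbb EZ_t=O(T^{-c}W)$. By (3.13), one of the $n$ intervals, say $I'=[s,s')$, satisfies
$$\sum_{t\in I'}\eta_t\mathbb EZ_t=O\big(T^{-c}W^2/(nS)\big)=o(S).\tag{3.17}$$

On $I'$ we have $\sum\eta_t^2=o(S^2)$ and $\sum\lambda_t\eta_t=o(S^2)$. Also $\sum\eta_t\mathbb E[|v_t|^{\xi-1}\mathbf 1_{\mathcal G_t}]=o(W)$. By (3.12), $u_s$ and $v_s$ are $o(W)$ in probability. Apply the inequalities of Markov and Doob to (3.14), using (3.17). With probability tending to one,
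$$v_t=o(W),\qquad u_t=u_s+\frac12\sum_{s\le j<t}\eta_jd_j+o(S)=O(W),$$
uniformly for $t\in[s,s']$ up to and including the first failure of $\mathcal G_t$. On this event $\mathcal G_t$ therefore never fails.

By (3.1), the range of $u_t$ on $[s,s']$ then has diameter at least $S/4-o(S)$. Its steps are $O(\eta_T)$, so $|u_t|\ge S/50$ for at least $cS/\eta_T$ times $t\in I'$. By (3.16), $\sum_{I'}\eta_t\mathbb EZ_t\ge cS$. This contradicts (3.17). ∎

**Proof of Theorem 2** Put $\mu=\xi\Lambda_\nu$. Lemma 1 gives $|m(f)|\le C\{\mathcal R(f)^{p/\xi}+\mathcal R(f)\}$. By Young's inequality there is $t_0$ such that
$$|d_t\,m(f)|\le\tfrac12\mathcal R(f)+Ct^{-\mu},\qquad t\ge t_0.\tag{3.18}$$
Enlarge $t_0$ so that $8/t\le\lambda_t\eta_t\le1/8$ for $t\ge t_0$. Since $\mu\le\beta$, inequality (3.2) gives, for $t_0\le t\le T$,
$$\mathbb E\|f_{t+1}-g_T\|_K^2\le(1-1/t)\mathbb E\|f_t-g_T\|_K^2-\eta_tE_t+Ct^{-\alpha-\beta}T^{\beta-\mu}.\tag{3.19}$$
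Multiplying by $t$ and summing, we obtain
$$T\,\mathbb E\|f_T-g_T\|_K^2+\sum_{t<T}t^{1-\alpha}E_t\le CT^{2-\alpha-\mu}.\tag{3.20}$$

We now couple the algorithm with a copy that is one step older. Running two trajectories on common samples is standard, and shifted copies are used for smooth losses in [12]. Draw an extra sample $z_0$, and let $f'_t$ be the output of the algorithm on $z_0,\dots,z_{t-1}$. Then $f'_t$ has the law of $f_{t+1}$. Put $\Delta_t=f'_t-f_t$ and $\Gamma_t=\mathbb E\|\Delta_t\|_K^2$.

Both sequences are updated with $z_t$. Write $\theta,\theta'$ for their values of (2.6), and put
$$a_t=\lambda_t\eta_t,\qquad c_t=\eta_t-\eta_{t+1},\qquad b_t=\eta_{t+1}d_{t+1}-\eta_td_t.$$
Then
$$\Delta_{t+1}-\Delta_t=-a_{t+1}\Delta_t+(a_t-a_{t+1})f_t-\eta_{t+1}(\theta'-\theta)K_{x_t}+\{c_t(\theta-\tau)+b_t\}K_{x_t}.\tag{3.21}$$

The number $H(u/h)$ is a subgradient of $\max(\cdot,0)$ at $u-hH(u/h)$. Monotonicity of subgradients gives $(\theta'-\theta)\Delta_t(x_t)\ge(\theta'-\theta)(h_{t+1}\theta'-h_t\theta)$. Hence
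$$2\eta_{t+1}(\theta'-\theta)\Delta_t(x_t)\ge4\kappa^2\eta_{t+1}^2(\theta'-\theta)^2-4\kappa^2c_t^2.\tag{3.22}$$
Let $\tilde e_t=\mathbb E\int\{\psi_t(f_t(x)-y)-\phi_\tau(q(x)-y)\}d\rho$, so that $|\tilde e_t|\le E_t+h_t$. Since $\psi_t$ is convex and $\psi_t\le\psi_{t+1}$, we have
$$\mathbb E[(\theta-\tau)\Delta_t(x_t)]\le\tilde e_{t+1}-\tilde e_t .$$
Moreover $\mathbb E\Delta_t(x_t)=m_{t+1}-m_t$.

Expand $\|\Delta_{t+1}\|_K^2$, and bound the squared norm of (3.21) by four times the sum of the squared norms of its four terms. The resulting term in $(\theta'-\theta)^2$ is cancelled by (3.22). Also
$$2(a_t-a_{t+1})\langle f_t,\Delta_t\rangle_K\le\tfrac12a_{t+1}\|\Delta_t\|_K^2+Ct^{-2}a_t\|f_t\|_K^2.$$
We arrive at
$$\Gamma_{t+1}\le(1-a_{t+1})\Gamma_t+2c_t(\tilde e_{t+1}-\tilde e_t)+2b_t(m_{t+1}-m_t)+Ct^{-\alpha-2}(E_t+t^{-\mu}).$$

Multiply by $(t+1)^3$, and note that $(t+1)^3(1-a_{t+1})\le t^3$. The sequence $(t+1)^3c_t$ is $O(t^{2-\alpha})$, and its differences are $O(t^{1-\alpha})$. The same bounds hold for $(t+1)^3b_t$ with an extra factor $|d_t|$. Summing by parts over $t_0\le t<T$, and using (3.18) and (3.20), we get
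$$\Gamma_T\le CT^{-1-\alpha}(E_T+T^{-\mu}).$$

Finally take $t=T$ in (3.19), and replace $f_{T+1}$ by $f'_T$, which has the same law. Then
$$\eta_TE_T\le2\big(\Gamma_T\,\mathbb E\|f_T-g_T\|_K^2\big)^{1/2}+CT^{-\alpha-\mu}\le CT^{-\alpha}\sqrt{T^{-\mu}(E_T+T^{-\mu})}.$$
Hence $E_T\le CT^{-\mu}$. Lemma 1 and Jensen's inequality complete the proof. ∎

**Proof of Theorem 3** We use Assouad's method [13]. Put
$$\epsilon=T^{-\gamma/(1+\gamma)},\qquad2w=\epsilon^{1/\xi},\qquad e=\tau_*(2w)^{\xi-1}/4,\qquad N=\lceil T(2w)^{2\xi-2}\rceil.$$
Let $\sigma_a$ be the probability measure symmetric about $a$ with $\sigma_a((a,a+s))=s^{\xi-1}/2$ for $0<s\le1$. Define
$$Q_\pm=\frac{\tau_*}2(\sigma_w+\sigma_{-w})+\Big(\tau-\frac{\tau_*}2\mp e\Big)\delta_{-2}+\Big(1-\tau-\frac{\tau_*}2\pm e\Big)\delta_2.$$
The $\tau$-quantile of $Q_\pm$ is $\pm w$, and Definition 2 holds with $b_\tau=\tau_*/4$ and $\omega_\tau=1$. Both atoms have mass at least $\tau_*$. So the $\chi^2$ bound gives $\mathrm{KL}(Q_+,Q_-)\le8e^2/\tau_*\le(2w)^{2\xi-2}$.

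Let $\rho_X$ be uniform on $N$ points, let $K(x,x')=\mathbf 1\{x=x'\}$, and let each $\rho_x$ be $Q_+$ or $Q_-$. Then $\mathcal R(0)\le\epsilon$ and $\|q\|_K^2=Nw^2\le\epsilon^{1-1/\gamma}$. Thus $D(\lambda)\le\min(\epsilon,\lambda\epsilon^{1-1/\gamma})\le\lambda^\gamma$, and all these problems belong to $\mathcal P$.

Two sample laws that differ in one sign have divergence at most $1$. By Pinsker's inequality their total variation distance is at most $2^{-1/2}$. Draw the signs uniformly, and let $\Theta$ be the fraction of points at which $\hat f q\le0$. Then $\mathbb E\Theta\ge(1-2^{-1/2})/2>1/8$, so $\Theta\ge1/16$ with probability at least $1/16$. Since $\|\hat f-q\|_r\ge w\Theta^{1/r}$, the theorem follows. ∎
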